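# Csiszár's Cutoff Rates for Arbitrary Finite-State Channels: Computable List-Decoding and Strong Converse Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Alajaji, Chen and Rached extended Csiszár's β-cutoff rates to hypothesis testing between sources with memory, and proposed the corresponding problem for channels with memory. Elkouss and Pérez-García later proved that no algorithm approximates the capacity of all finite-state channels.

We study the cutoff rate problem for every finite-state channel with finite alphabets and without feedback. No indecomposability or positivity is assumed. We prove that the following quantities converge as the blocklength $n$ grows:

- the normalized Rényi capacity of each positive order $\alpha\ne1$;
- the optimal error exponent with lists of size $n$ (in the Lévy metric, since the limit can have jumps);
- the best random coding exponent for each fixed list size;
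- the strong converse exponent.

For a channel with $d$ states, the error is $O(n^{-\gamma})$ with $\gamma=2^{-d^2-6}$ and a computable constant. Hence, unlike the capacity, these limits can be computed to any accuracy when the channel parameters are rational.

For $0<\beta<1$, the reverse β-cutoff rate equals the Rényi capacity rate of order $1/(1-\beta)$. For $-L\le\beta<0$, the same expression is the largest forward β-cutoff rate of a random coding ensemble with list size $L$. For optimal codes the forward formula can fail. With a fixed list size, including ordinary decoding, we bound the error exponent of optimal codes but do not determine it.

**Index Terms:** Finite-state channels, forward and reverse β-cutoff rates, Rényi capacity rate, list decoding, error and correct exponents, computability.

## 1 Introduction

In [6], Csiszár defined the β-cutoff rate as the rate-axis intercept of the support line of slope β to an exponent function. For memoryless systems he related these rates to Rényi's information measures. In [1], Alajaji, Chen and Rached showed that the forward cutoff rate for testing two arbitrary sources is the lim inf Rényi divergence rate. They treated the reverse cutoff rate under conditions on the large deviation spectrum, and noted that their formulas can be evaluated for Markov sources. They closed by proposing the study of channel coding cutoff rates for channels with memory.

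For memoryless channels, the sphere-packing exponent is the optimal error exponent with large lists [10], [15]. The strong converse exponent was found in [3], [8]. Exponent bounds for product channels and for Markov additive noise appear in [12] and [11], respectively.

For general finite-state channels, Gallager [10, Sec. 5.9] expressed a random coding exponent as a limit obtained by superadditivity. This gives approximations from below, but no rule for when to stop. For the capacity no such rule exists: Elkouss and Pérez-García [9] proved that no algorithm computes it within 1/5 bit, even for information stable channels with rational parameters and 62 states. Related negative results are in [4].

We show that this obstruction occurs only at order one. At every other positive order, the Rényi capacity rate of a finite-state channel exists and is approached at a speed known in advance. The same holds for the list-decoding, random coding and strong converse exponents. To our knowledge, these quantities were not known to be computable for general finite-state channels. The list-decoding exponent can be nonconvex and discontinuous, so it cannot be obtained from the Rényi capacities by a Legendre transform.

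The proof has two parts. First, we construct one output distribution for blocks of length $k$ against which the performance of every input block is nearly achievable, simultaneously for all initial and final states. Coding then reduces to choosing a word in a finite automaton with weights in the plane. This step builds on the minimax view of the converse in [13], [14] and on the mixing of output distributions used, for example, in [18].

Second, we show that every long word can be shortened or lengthened while its normalized set of path weights stays nearly the same. This step uses Simon's factorization forest theorem [16]. The idea of approximating weighted automata in this way is due to Colcombet and Daviaud [5], and their result was applied to tropical spectral radii in [7]. Those works concern the extreme value of a scalar weight. We need the whole set of planar weights, at a prescribed length and with an error bound independent of the alphabet, so we give a complete proof.

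Section 2 defines the error exponents, and Section 3 develops the reduction. Section 4 treats the Rényi capacity rate, the error exponents and the forward cutoff rates, and Section 5 gives two examples. Section 6 treats the correct exponent and the reverse cutoff rate, and derives the algorithms. Section 7 concludes.

## 2 Channel Coding Error Exponents

A finite-state channel consists of finite sets $\mathcal X,\mathcal Y,\mathcal S$ of inputs, outputs and states, a transition law $W(y,s'|x,s)$, and an initial distribution $\pi$. It defines
$$W^n(y^n|x^n)=\sum_{s_0,\dots,s_n}\pi(s_0)\prod_{i=1}^nW(y_i,s_i|x_i,s_{i-1}).$$
The state is not observed, and there is no feedback. A known initial state corresponds to a point mass $\pi$.

Let $d=|\mathcal S|$ and $\gamma=2^{-d^2-6}$. Fix an integer $B\ge1$ such that $|\mathcal Y|\le e^B$ and all positive values of $W$ and $\pi$ are at least $e^{-B}$. Logarithms are natural, $u^+=\max\{u,0\}$, and $n\ge4$ throughout.

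*All constants implied by $O(\cdot)$ can be computed from $d$ and $B$.* In statements about a fixed list size $L$, they may also depend, computably, on $L$. The letter $\kappa$ denotes a sufficiently large constant computable from $d$ and $B$, which may change between occurrences.

**Definition 1** For $\alpha>0$, $\alpha\neq1$, the Rényi divergence and the Rényi capacity are
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha},\qquad C_\alpha(W^n)=\min_Q\max_{x\in\mathcal X^n}D_\alpha\big(W^n(\cdot|x)\|Q\big).$$

**Proposition 1** [6] We have
$$C_\alpha(W^n)=\max_P\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_xP(x)W^n(y|x)^\alpha\Big)^{1/\alpha}.$$

**Definition 2** An $(n,M,L)$ code has $M$ codewords in $\mathcal X^n$, not necessarily distinct, and a decoder that outputs a list of at most $L$ messages. An error occurs when the transmitted message is not listed. Let $P_e(n,M,L)$ be the smallest average error probability. Let $\bar P_e(P,M,L)$ be the expected error probability, under optimal decoding, when the codewords are drawn independently from $P$.

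With $M=\lceil e^{nR}\rceil$, put
$$e_n(R)=-\frac1n\log P_e(n,M,n),\qquad e_{n,L}(R)=-\frac1n\log\min_P\bar P_e(P,M,L).$$
The *list-decoding exponent* is $E_{\rm list}(R)=\liminf_ne_n(R)$. An *ensemble* is a sequence $\mathbf P=\{P_n\}$ of input distributions, and its exponent is
$$E_{\mathbf P,L}(R)=\liminf_{n}-\frac1n\log\bar P_e(P_n,M,L).$$

Note that $e_n(R)=E_{\rm list}(R)=\infty$ for $R\le0$. Theorem 2(c) will show that the list size $n$ is only a convenient choice.

**Definition 3** (cf. [1], [6]) Fix $\beta<0$. The *forward β-cutoff rate* of an exponent function $f$ is the largest $R_0$ such that $f(R)\ge\beta(R-R_0)$ for all $R>0$. That is,
$$R_0^{(f)}(\beta|f)=\inf_{R>0}\{R-f(R)/\beta\}.$$

**Definition 4** Two nonincreasing functions $f,g:\mathbb R\to[0,\infty]$ are *δ-close* if $f(R+\delta)\le g(R)+\delta$ and $g(R+\delta)\le f(R)+\delta$ for all $R$. This is closeness in the Lévy metric.

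## 3 Weight Sets of a Finite-State Channel

Fix $k\ge2$. For $x\in\mathcal X^k$ and $y\in\mathcal Y^k$, let $V_{s,s'}(y|x)$ be the probability that the channel, started in $s$ with input $x$, outputs $y$ and ends in $s'$. Its positive values are at least $e^{-kB}$.

Put $J=\lceil\sqrt k\rceil$ and $I=\mathcal S^2\times\{1,\dots,J\}$. A *marked block* is an input $x\in\mathcal X^k$ together with sets $T_i\subseteq\mathcal Y^k$, $i\in I$, called *cells*. For each $(s,s')$, the cells $T_{s,s',1},\dots,T_{s,s',J}$ must partition the support of $V_{s,s'}(\cdot|x)$. Empty cells are allowed.

The *cost* of the cell $i=(s,s',j)$, and its *rate* with respect to a distribution $Q$, are
$$c_i=\lfloor-\log V_{s,s'}(T_i|x)\rfloor,\qquad r_i=\lfloor-\log Q(T_i)\rfloor .$$
Both are infinite for an empty cell.

The first lemma provides a distribution $Q$ such that cells which are small under $Q$ can be made small under every distribution by randomizing the input.

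**Lemma 1** There exist a distribution $Q$ on $\mathcal Y^k$ with $Q(y)\ge e^{-2kB}$ for all $y$, and a number $H$ with $\log H=O(\sqrt k\log k)$, with the following property. For every marked block, with costs $c_i$ and rates $r_i$, there is a random marked block whose cells $\tilde T_i$ always have the same costs $c_i$ and satisfy
$$\Pr\{y\in\tilde T_i\}\le He^{-r_i}\qquad\text{for all }y\in\mathcal Y^k,\ i\in I.$$

**Proof:** A *profile* is a pair $(c,r)$ of vectors in $(\{0,\dots,2kB\}\cup\{\infty\})^I$ such that $c$ is the cost vector of some marked block and $r_i=\infty$ exactly when $c_i=\infty$. There are at most $\Gamma=(2kB+2)^{2|I|}$ profiles. Put $H=2|I|\Gamma$.

For each profile consider the following finite game. The minimizer chooses a marked block with cost vector $c$. The maximizer chooses $(i,y)$ with $c_i<\infty$. The payoff is $e^{r_i}\mathbf 1\{y\in T_i\}$. Call the profile *bad* if the value of this game exceeds $H$.

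For a bad profile, the minimax theorem gives a mixed strategy of the maximizer that earns more than $H$ against every choice of the minimizer. Let $Q_{c,r}$ be its $y$-marginal. Then every marked block with cost vector $c$ has a cell with
$$Q_{c,r}(T_i)>\frac H{|I|}e^{-r_i}=2\Gamma e^{-r_i}.\tag{1}$$

Let $Q$ be half the uniform distribution plus half the average of $Q_{c,r}$ over the bad profiles. If there are none, let $Q$ be uniform. Then $Q(y)\ge e^{-2kB}$, so the costs and rates of any marked block form a profile.

If this profile were bad, (1) would give $Q(T_i)>e^{-r_i}$ for some $i$, contrary to the definition of $r_i$. Its game therefore has value at most $H$. An optimal mixed strategy of the minimizer is the required random block. ∎

From now on $Q$ is this distribution. On the support of $V_{s,s'}(\cdot|x)$, the quantity $\log[V_{s,s'}(y|x)/Q(y)]$ lies in $[-kB,2kB]$. Divide this range into $J$ equal intervals. Their preimages define the *standard marking* of $x$.

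Let $n\ge k^2$, $\ell=\lfloor n/k\rfloor$ and $\varepsilon=k^{-1/3}$. We write $a\lesssim b$ for $a\le e^{O(n\varepsilon)}b$, and $a\doteq b$ when also $b\lesssim a$. This notation absorbs polynomial factors in $n$.

Split $x\in\mathcal X^n$ into a word $w$ of $\ell$ blocks, each with its standard marking, and a tail of length less than $k$. A *route* $\sigma$ of $x$ consists of:

- states $s_0,\dots,s_\ell$ with $\pi(s_0)>0$;
- for each $u=1,\dots,\ell$, a nonempty cell $(s_{u-1},s_u,j_u)$ of the $u$th block;
- an output for the tail that has positive probability from $s_\ell$.

The *box* $T_\sigma\subseteq\mathcal Y^n$ is the product of these cells and this tail output. For $y\in T_\sigma$, let $V_\sigma(y)$ be the probability of passing through the given states and producing $y$. Put $V_\sigma=0$ outside $T_\sigma$.

The *weight* $(c_\sigma,r_\sigma)$ is the sum of the pairs $(c_i,r_i)$ of the $\ell$ cells, divided by $k\ell$. The set of weights of all routes depends only on $w$, and we denote it by $\Lambda_w$. It is a nonempty subset of $[0,B]\times[0,2B]$. Over all inputs and routes, $r_\sigma$ takes at most $2Bn+1$ values.

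Finally, let $Q_n$ be the product of $Q^\ell$ and the uniform distribution on tail outputs.

**Lemma 2** Every $x\in\mathcal X^n$ has at most $e^{O(n\varepsilon)}$ routes, and the following hold.

(a) $W^n(\cdot|x)=\sum_\sigma V_\sigma$, and
$$V_\sigma(T_\sigma)\doteq e^{-nc_\sigma},\qquad Q_n(T_\sigma)\doteq e^{-nr_\sigma},\qquad V_\sigma(y)\doteq e^{n(r_\sigma-c_\sigma)}Q_n(y)\ \text{ on }T_\sigma .$$

(b) There is a random input $\tilde x$, with random boxes $\tilde T_\sigma$ and measures $\tilde V_\sigma$ on them, indexed by the routes of $x$. Every realization satisfies $W^n(\cdot|\tilde x)=\sum_\sigma\tilde V_\sigma$ and $\tilde V_\sigma(\tilde T_\sigma)\doteq e^{-nc_\sigma}$. Moreover,
$$\Pr\{y\in\tilde T_\sigma\}\lesssim e^{-nr_\sigma}\qquad\text{for all }y.$$

**Proof:** There are at most $d^{\ell+1}J^\ell e^{kB}$ routes. The decomposition in (a) is the law of total probability.

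Rounding changes each logarithm by at most one per block. The initial state, the tail and the difference between $n$ and $k\ell$ contribute $O(k)$. This gives the first two estimates. On a box, $\log(V_\sigma/Q_n)$ varies by at most $3B\ell\sqrt k=O(n\varepsilon)$, which gives the third.

For (b), keep the tail and replace the blocks independently by the random marked blocks of Lemma 1. The costs do not change, so the same cells are nonempty. The loss in the last estimate is $\ell\log H+O(k)=O(n\varepsilon)$. ∎

A set with $Q_n(S)\le e^{-n(r_\sigma+\kappa\varepsilon)}$ covers at most half of the $Q_n$-mass of $T_\sigma$. Hence (a) implies
$$Q_n(S)\le e^{-n(r_\sigma+\kappa\varepsilon)}\quad\Longrightarrow\quad W^n(S^c|x)\gtrsim e^{-nc_\sigma}.\tag{2}$$

The next lemma is proved in Appendix A.

**Lemma 3** Let $\ell,\ell'\ge k$. For every word $w$ of $\ell$ blocks there is a word $w'$ of $\ell'$ blocks such that the Hausdorff distance between $\Lambda_w$ and $\Lambda_{w'}$ is $O(k^{-2\gamma})$.

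**Remark 1:** To compare two blocklengths $m\ge n$, we use $k=\lfloor\sqrt n\rfloor$ for both. Then $\varepsilon=O(n^{-\gamma})$. By Lemma 3, every weight set at either length is within $O(n^{-\gamma})$ of a weight set at the other. When only one blocklength $n$ is involved, we also take $k=\lfloor\sqrt n\rfloor$.

## 4 Forward β-Cutoff Rates for Arbitrary Finite-State Channels

**Theorem 1 (Rényi capacity rate).** Let $\alpha>0$, $\alpha\ne1$, and $\beta=1-1/\alpha$. For every finite-state channel, the limit $C_\alpha=\lim_n\frac1nC_\alpha(W^n)$ exists, and
$$\Big|\frac1nC_\alpha(W^n)-C_\alpha\Big|=O\big((1+1/|\beta|)\,n^{-\gamma}\big).$$

**Proof:** Define
$$G=\max_w\min_{(c,r)\in\Lambda_w}(r-c/\beta)\quad(\alpha<1),\qquad G=\max_w\max_{(c,r)\in\Lambda_w}(r-c/\beta)\quad(\alpha>1).$$
We show that, for all $n\ge k^2$,
$$\tfrac1nC_\alpha(W^n)=G+O\big((1+1/|\beta|)\varepsilon\big).\tag{3}$$
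By Remark 1, the normalized capacities at lengths $m\ge n$ then differ by $O((1+1/|\beta|)n^{-\gamma})$, which proves the theorem.

In this proof only, $\lesssim$ and $\doteq$ hide factors $e^{O((1+\alpha)n\varepsilon)}$. These give the error in (3), because $(1+\alpha)/|1-\alpha|\le1+2/|\beta|$. Put
$$z_\sigma=e^{-n[\alpha c_\sigma+(1-\alpha)r_\sigma]}=e^{n(\alpha-1)(r_\sigma-c_\sigma/\beta)}.$$

*1. Forward part.* Choose $x$ whose word attains $G$, and take $\tilde x$ from Lemma 2(b). Every output distribution $Q'$ satisfies $\mathbb E\,Q'(\tilde T_\sigma)\lesssim e^{-nr_\sigma}$.

If $\alpha<1$, the subadditivity of $u\mapsto u^\alpha$ and the inequalities of Hölder and Jensen give
$$\mathbb E\sum_yW^n(y|\tilde x)^\alpha Q'(y)^{1-\alpha}\le\sum_\sigma\mathbb E\big[\tilde V_\sigma(\tilde T_\sigma)^\alpha Q'(\tilde T_\sigma)^{1-\alpha}\big]\lesssim\max_\sigma z_\sigma .$$

If $\alpha>1$, take the route that attains $G$, and a realization for which $Q'(\tilde T_\sigma)$ is at most its mean. Hölder's inequality gives
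$$\sum_yW^n(y|\tilde x)^\alpha Q'(y)^{1-\alpha}\ge\tilde V_\sigma(\tilde T_\sigma)^\alpha Q'(\tilde T_\sigma)^{1-\alpha}\gtrsim z_\sigma .$$

In both cases some input has normalized divergence from $Q'$ at least $G$, up to the error in (3).

*2. Converse part.* By Lemma 2(a), $\sum_yV_\sigma(y)^\alpha Q_n(y)^{1-\alpha}\doteq z_\sigma$. The bound on the number of routes gives $W^n(y|x)^\alpha\doteq\sum_\sigma V_\sigma(y)^\alpha$. Hence, for every $x$,
$$\sum_yW^n(y|x)^\alpha Q_n(y)^{1-\alpha}\doteq\max_\sigma z_\sigma.$$
Using $Q_n$ in Definition 1 proves the upper bound in (3). ∎

**Theorem 2 (Error exponents).** For every finite-state channel the following hold.

(a) The functions $e_n$ and $E_{\rm list}$ are $O(n^{-\gamma})$-close.

(b) For fixed $L\ge1$ and $R>0$, the limit $E_{r,L}(R)=\lim_ne_{n,L}(R)$ exists. Moreover, $|e_{n,L}(R)-E_{r,L}(R)|=O(n^{-\gamma})$, uniformly over $R$ with $e^{nR}\ge2L$.

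(c) Let $R>0$ be a continuity point of $E_{\rm list}$, regarded as a map into $[0,\infty]$. Then $\lim_{L\to\infty}E_{r,L}(R)=E_{\rm list}(R)$. Also, whenever $L_n\to\infty$ and $\log L_n=o(n)$,
$$\lim_n-\frac1n\log P_e\big(n,\lceil e^{nR}\rceil,L_n\big)=E_{\rm list}(R).$$

**Proof:** With $\min\emptyset=\infty$, define
$$F_\infty(R)=\max_w\min\{c:(c,r)\in\Lambda_w,\ r\le R\},\qquad F_L(R)=\max_w\min_{(c,r)\in\Lambda_w}\{c+L(r-R)^+\}.$$
Steps 1–3 show, for all $n\ge k^2$, that $e_n$ and $F_\infty$ are $O(\varepsilon)$-close, and that $e_{n,L}(R)=F_L(R)+O(\varepsilon)$ when $e^{nR}\ge2L$.

*1. Forward part.* Let $R>0$ and $M=\lceil e^{nR}\rceil$. Fix an input $x$ with word $w$, and let $P$ be the law of $\tilde x$ in Lemma 2(b). Draw $M$ independent copies of $\tilde x$, each with its boxes.

The *score* of a codeword at $y$ is the largest $r_\sigma$ for which its box $\tilde T_\sigma$ contains $y$, or $-\infty$ if there is none. The decoder lists the $L$ highest scores. For fixed $y$, a random codeword has score at least $r$ with probability at most $e^{-n(r-\kappa\varepsilon)}$.

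If the output is produced through route $\sigma$, the transmitted codeword has score at least $r_\sigma$. An error then requires $L$ other codewords with score at least $r_\sigma$. Since $M-1\le e^{nR}$, the union bound gives, for every $L$,
$$\bar P_e(P,M,L)\le e^{n\kappa\varepsilon}\max_{(c,r)\in\Lambda_w}e^{-n[c+L(r-R-\kappa\varepsilon)^+]}.\tag{4}$$
For fixed $L$, this yields $e_{n,L}(R)\ge F_L(R)-O(\varepsilon)$.

Now let $L=n$. Put $\delta=(2\kappa+6B)\varepsilon$, with $\kappa$ as in (4), and let $w$ attain $F_\infty(R+\delta)$. Since $\varepsilon\le1\le n\varepsilon$, weights with $r>R+\delta$ contribute at most $e^{-6Bn}$ to the right side of (4).

If $F_\infty(R+\delta)$ is finite, it is at most $B$, and so $e_n(R)\ge F_\infty(R+\delta)-O(\varepsilon)$.

If it is infinite, then $R<2B$ and some code has error probability at most $e^{-6Bn}$. A positive error probability is at least $e^{-B(n+1)}/M>e^{-6Bn}$. Thus $e_n(R)=\infty$, and the same inequality holds. It is trivial for $R\le0$.

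*2. Converse part for arbitrary codes.* Suppose that $F_\infty(R)<\infty$. Then every input has a route with $r_\sigma\le R$ and $c_\sigma\le F_\infty(R)$.

In an $(n,M,L)$ code, let $D_j$ be the set of outputs whose list contains message $j$. Then $\sum_jQ_n(D_j)\le L$, so at least half of the messages satisfy $Q_n(D_j)\le2L/M$. By (2),
$$M\ge Le^{n(R+\kappa\varepsilon)}\quad\Longrightarrow\quad P_e(n,M,L)\ge e^{-n[F_\infty(R)+\kappa\varepsilon]}.\tag{5}$$
Taking $L=n$ and increasing $\kappa$ gives $e_n(R+\kappa\varepsilon)\le F_\infty(R)+\kappa\varepsilon$.

*3. Converse part for random codes.* Fix $L$ and any input distribution $P$. Put
$$q(x,y)=P\{x':W^n(y|x')\ge W^n(y|x)\}.$$
An optimal decoder lists the $L$ most likely messages and breaks ties uniformly. If $L$ competitors are at least as likely as the transmitted codeword, it errs with probability at least $1/(L+1)$.

When $M\ge2L$, the competitors contain $L$ disjoint groups of size at least $M/(2L)$. A group of size $g$ contains such a competitor with probability at least $\frac12\min\{1,gq(x,y)\}$. Hence the expected error, given the transmitted codeword $x$ and the output $y$, is
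$$\gtrsim\min\{1,Mq(x,y)\}^L.\tag{6}$$

For each $y$ and $t\ge0$ we have $P\{x:q(x,y)\le t\}\le t$, as one sees by considering a member of this set with the smallest likelihood. For each possible value $r$ of $r_\sigma$, put
$$t_r=\frac{e^{-n(r+\kappa\varepsilon)}}{4Bn+2},\qquad S_r(x)=\{y:q(x,y)\le t_r\}.$$
The $P$-mean of $Q_n(S_r(x))$ is at most $t_r$. By Markov's inequality and the union bound, there is a set $\mathcal G$ with $P(\mathcal G)\ge\frac12$ on which $Q_n(S_r(x))\le e^{-n(r+\kappa\varepsilon)}$ for all these $r$. The set $\mathcal G$ does not depend on $R$.

By (2) and (6), for every $x\in\mathcal G$ and every route $\sigma$ of $x$,
$$\mathbb E[\text{error}\mid x\text{ transmitted}]\gtrsim e^{-n[c_\sigma+L(r_\sigma-R)^+]}.\tag{7}$$
For each $x$, choose the route with the smallest exponent. This gives $e_{n,L}(R)\le F_L(R)+O(\varepsilon)$.

*4. Passage to the limit.* Let $m\ge n$. By Remark 1, the functions $F_\infty$ at these two lengths are $O(n^{-\gamma})$-close, and the functions $F_L$ differ uniformly by $O(n^{-\gamma})$. The same therefore holds for $e_n$ and $e_m$, and for $e_{n,L}$ and $e_{m,L}$ on the stated range. Letting $m\to\infty$ proves (a) and (b).

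For (c), note that $F_L(R)\ge\min\{F_\infty(R+\delta),L\delta\}$ for every $\delta>0$. Hence
$$\min\{E_{\rm list}(R+2\delta),L\delta\}\le E_{r,L}(R)\le E_{\rm list}(R).$$
Letting $L\to\infty$ and then $\delta\to0$ proves the first assertion. It also gives the lower bound in the second, since eventually $L_n\ge L$.

For the upper bound, apply (5) at rate $R-\delta$. It shows that the lim sup is at most $E_{\rm list}(R-2\delta)$. Let $\delta\to0$. ∎

**Theorem 3 (Forward β-cutoff rates).** Let $\beta<0$ and $\alpha=1/(1-\beta)$. For every finite-state channel:

(a) For every integer $L\ge|\beta|$,
$$\max_{\mathbf P}R_0^{(f)}(\beta|E_{\mathbf P,L})=C_\alpha .$$

(b) $R_0^{(f)}(\beta|E_{\rm list})\ge C_\alpha$, and
$$\big|R_0^{(f)}(\beta|E_{\rm list})-R_0^{(f)}(\beta|e_n)\big|=O\big((1+1/|\beta|)n^{-\gamma}\big).$$

**Proof:** *1. Forward part of (a).* At each length, choose a word attaining $G$ in (3), and let $P_n$ be the corresponding law in (4). Every weight of this word satisfies
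$$c+L(r-R)^+\ge c+|\beta|(r-R)\ge|\beta|(G-R).$$
Thus $E_{\mathbf P,L}(R)\ge\beta(R-C_\alpha)$ for all $R>0$.

*2. Converse part of (a).* Let $\mathbf P$ be any ensemble. At length $n$, choose for each $x\in\mathcal G$ a route with $r_\sigma+c_\sigma/|\beta|\le G$. Some value $r_n$ of $r_\sigma$ is shared by inputs of total probability at least $1/(4Bn+2)$.

Along a subsequence, $r_n\to r^*\ge0$. By (7), $E_{\mathbf P,L}(R)\le|\beta|(C_\alpha-r^*)$ for every $R>r^*$. Letting $R\downarrow r^*$ in Definition 3 bounds the cutoff rate by $C_\alpha$.

*3. Proof of (b).* The inequality follows from (a) and $E_{\rm list}\ge E_{\mathbf P,L}$. For $e_n$ and $E_{\rm list}$, the infimum in Definition 3 may be taken over all real $R$. For δ-close functions these infima differ by at most $(1+1/|\beta|)\delta$, so Theorem 2(a) gives the estimate. ∎

**Observations:**

**A.** Order one must be excluded from Theorem 1. For the channels of [9], the capacity equals $\lim_n\frac1n\max I(X^n;Y^n)$. A computable bound on the speed of this convergence would make their capacity computable.

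**B.** Let $\pi$ be uniform and $0<\rho\le1$. Gallager's function $E_0$ for $W^n$ differs by at most $(1+\rho)\log d$ from its minimum over initial states. By Proposition 1, $\rho C_{1/(1+\rho)}$ is therefore the limit that defines his finite-state exponent [10, Sec. 5.9]. Theorem 1 supplies a two-sided error bound for it. The identity in Theorem 3(a) is in the spirit of Gallager's bound and of Arıkan's converse for guessing [2].

**C.** For ordinary decoding, the reliability function defined with lim inf lies between $E_{r,1}$ and $E_{\rm list}$. Theorem 2 determines it wherever these agree. At low rates it is unknown in general even for memoryless channels.

## 5 Numerical Examples for the Forward β-Cutoff Rate

Let $\mathcal X=\{0,\dots,15\}$, and consider two memoryless channels with disjoint output alphabets. The channel $W_1$ outputs the parity of its input. The channel $W_2$ outputs its input or an erasure, each with probability $1/2$.

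With $h_b$ the binary entropy, the sphere-packing exponent of $W_2$ is
$$\varphi(R)=\log2-h_b(R/\log16),\qquad0<R\le\log4 .$$
It equals the reliability function of $W_2$ above the critical rate $(\log16)/17$ [10].

**Example 1** *The transmitter selects the channel.* Consider the three-state channel in which the first input produces a fixed output, and its parity selects $W_1$ or $W_2$ for all later uses.

At least half of the codewords of any code select the same channel. Hence the optimal exponent is the larger of the two individual exponents. With ordinary decoding or with lists, it is infinite for $R<\log2$, equals $\varphi(R)$ for $\log2<R\le\log4$, and vanishes beyond $\log 4$.

The function $R+\varphi(R)$ increases on $[\log2,\log4]$. The forward $(-1)$-cutoff rate of optimal codes is therefore
$$\log2+\varphi(\log2)=\tfrac34\log3\approx0.824 .$$
On the other hand, mixing the two optimal output distributions in Definition 1 shows that
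$$C_{1/2}=\max\{\log2,\log(32/17)\}\approx0.693 .$$
So the inequality in Theorem 3(b) can be strict, and the literal channel analogue of the forward formula in [1] is false. The gap arises because optimal codes select different channels at different rates, whereas one ensemble must serve all rates.

**Example 2** *The initial state selects the channel.* Now let a fair coin select $W_1$ or $W_2$ once and for all. Uniform random codes attain the list-decoding exponents of both channels. Hence $E_{\rm list}(R)=\varphi(R)$ for $0<R<\log2$, and $E_{\rm list}(R)=0$ for $R>\log2$.

The exponent jumps from about $0.131$ to $0$ at $R=\log2$. It is not convex, so its support lines do not recover it. Such jumps are the reason for Definition 4.

## 6 Correct Exponent and Reverse β-Cutoff Rate

**Definition 5** For $R>0$, let
$$e_n^*(R)=-\frac1n\log\big[1-P_e(n,\lceil e^{nR}\rceil,1)\big].$$
The *correct exponent*, or strong converse exponent, is $E^*(R)=\limsup_ne_n^*(R)$. For $\beta>0$, the *reverse β-cutoff rate* $R_0^{(r)}(\beta)$ is the infimum of all $R_0\ge0$ such that $E^*(R)\ge\beta(R-R_0)$ for every $R>0$.

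**Theorem 4 (Reverse β-cutoff rate formula).** For every finite-state channel,
$$\sup_{R>0}|e_n^*(R)-E^*(R)|=O(n^{-\gamma}),$$
and $R_0^{(r)}(\beta)=C_{1/(1-\beta)}$ for all $0<\beta<1$.

**Proof:** Put
$$F^*(R)=\min_w\min_{(c,r)\in\Lambda_w}\{c+(R-r)^+\}.$$
We first show that $e_n^*=F^*+O(\varepsilon)$ for all $n\ge k^2$. Let $M=\lceil e^{nR}\rceil$.

*1. Forward part.* Take an input and a route $\sigma$ attaining $F^*(R)$. By Lemma 2(b), $\Pr\{y\in\tilde T_\sigma\}\le v$, where $v=e^{-n(r_\sigma-\kappa\varepsilon)}$.

Draw $M'=\min\{M,\lceil1/(2v)\rceil\}$ independent copies of $\tilde x$, and choose the remaining codewords arbitrarily. The decoder selects one of the first $M'$ messages if its box $\tilde T_\sigma$ is the only one of these $M'$ boxes that contains the output.

Since $(M'-1)v\le\frac12$, each of these messages has expected probability of correct decoding $\gtrsim e^{-nc_\sigma}$. Also $M'/M\gtrsim e^{-n(R-r_\sigma)^+}$. Hence $e_n^*(R)\le F^*(R)+O(\varepsilon)$.

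*2. Converse part.* For any set $D$ and any route, Lemma 2(a) gives
$$V_\sigma(D)\lesssim e^{-nc_\sigma}\min\{1,e^{nr_\sigma}Q_n(D)\}\le e^{-nF^*(R)}\big(1+e^{nR}Q_n(D)\big).$$
Apply this to each codeword and its decoding set, sum over routes, and average over messages. The decoding sets are disjoint, so the last factor averages to at most 2. Hence $e_n^*(R)\ge F^*(R)-O(\varepsilon)$.

*3. The cutoff rate.* Uniform convergence now follows from Remark 1. For $0<\beta<1$, the function $R-[c+(R-r)^+]/\beta$ has supremum $r-c/\beta$ over $R>0$. Thus $\sup_{R>0}\{R-F^*(R)/\beta\}$ is the quantity $G$ in (3), with $\alpha=1/(1-\beta)$. Letting $n\to\infty$ gives
$$\sup_{R>0}\{R-E^*(R)/\beta\}=C_\alpha\ge0,$$
which is the assertion. ∎

**Corollary 1 (Computability).** There is an algorithm that, given a finite-state channel with rational $W$ and $\pi$ and a rational $\delta>0$, outputs a step function δ-close to $E_{\rm list}$. For rational arguments, it also computes each of the following within $\delta$:

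- $C_\alpha$, for $\alpha>0$ and $\alpha\ne1$;
- $E_{r,L}(R)$ and $E^*(R)$, for $R>0$;
- the cutoff rates in Theorems 3 and 4.

**Proof:** Compute $d$ and $B$, and then a blocklength $n$ at which the relevant error bound is below $\delta/2$.

The number $P_e(n,M,L)$ is rational and is found by exhaustive search. The function $\bar P_e(P,M,L)$ is a polynomial in $P$ with computable rational coefficients. Its minimum, and the maximum in Proposition 1, are extrema of computable continuous functions on a simplex, so they can be approximated.

If $M\ge2n|\mathcal Y|^n$, then $P_e(n,M,n)\ge\frac12$, so the corresponding values of $e_n$ lie in $[0,(\log2)/n]$. Finitely many values of $M$ therefore determine $e_n$ and its cutoff rates to the required accuracy. ∎

The results extend to channels with insertions and deletions.

**Corollary 2** Suppose that $\mathcal Y$ is a finite set of strings of length at most $B$, possibly including the empty string, and that the receiver sees only the concatenation of the $n$ outputs. Then Theorems 1–4 and Corollary 1 remain valid.

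**Proof:** In Section 3, replace $\mathcal Y^k$ by the set of concatenations of $k$ outputs, and treat the tail likewise. The bounds on the number of outputs and on the positive probabilities are unchanged. Lemmas 1–3 thus apply to the channel that reports the $\ell$ block strings and the tail string separately.

The actual channel is obtained from this one by concatenation, a map that is at most $(kB+1)^\ell=e^{O(n\varepsilon)}$ to one. All converse bounds pass to it by data processing. Lemma 2(b) holds for it once the boxes and measures are replaced by their images, so the forward parts apply unchanged. ∎

## 7 Conclusions

For every finite-state channel without feedback, we obtained computable convergence bounds for the Rényi capacity rates of positive order other than one, and for the list-decoding, random coding and correct exponents. The Rényi capacity rate is the reverse cutoff rate for $0<\beta<1$. It is also the best forward cutoff rate of an ensemble with list size $L$, for $-L\le\beta<0$. The forward cutoff rate of optimal list codes can be larger, and it too is computable.

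The blocklengths required by our bounds are far too large for practical use. It would be of interest to find the true dependence of $\gamma$ on the number of states, and to characterize the channels for which $E_{r,1}$ and $E_{\rm list}$ agree at high rates.

## Appendix A: Rescaling of Weight Sets

Consider square matrices whose entries are finite subsets of $\mathbb R^2$, with the product
$$(AA')(s,s')=\bigcup_u\big[A(s,u)+A'(u,s')\big].$$
Here $+$ is Minkowski addition, and a sum involving $\emptyset$ is empty. The *support* of a matrix is the set of positions of its nonempty entries. Supports multiply as binary relations.

Let $\operatorname{dist}(A,A')$ be the largest Hausdorff distance between corresponding nonempty entries, or $\infty$ if the supports differ. For $t>0$,
$$\operatorname{dist}(A_1A_2,A_1'A_2')\le\operatorname{dist}(A_1,A_1')+\operatorname{dist}(A_2,A_2'),\qquad t(A_1A_2)=(tA_1)(tA_2).$$

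Assign to each letter $a$ of a finite alphabet a $d\times d$ matrix $A_a$ whose entries lie in the closed unit disc. Let $A_w$ be the product along the word $w$. The empty word has $\{0\}$ on the diagonal and $\emptyset$ elsewhere.

We use three known results.

- **Factorization forests** [16]. Let $\phi$ be a morphism from the nonempty words into a finite semigroup with $m$ elements. Every nonempty word has a factorization tree of height at most $9m$. The leaves are letters, and each node is the concatenation of its children. If a node has more than two children, they all have the same idempotent image under $\phi$.
- **Carathéodory's theorem.** A nonnegative combination of vectors in $\mathbb R^D$ is a nonnegative combination of at most $D$ of them.
- **The Shapley–Folkman lemma** [17]. For nonempty sets $K_j\subseteq\mathbb R^2$, every point of $\operatorname{conv}\sum_jK_j$ is a sum of points $p_j\in\operatorname{conv}K_j$, with $p_j\in K_j$ for all but at most two indices.

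**Lemma 4** Let $h=9\cdot2^{d^2}$. For every nonempty word $w$, real $t>0$ and integer $N\ge1$, there is a word $w'$ such that both $\operatorname{dist}(A_{w'},tA_w)$ and $\big||w'|-t|w|\big|$ are
$$O\big(t|w|/N+(1+t)N^{3h}\big).$$
The constant is computable from $d$ alone.

**Proof:** Add an isolated state $\star$ with $A_a(\star,\star)=\{(1,0)\}$ for every letter $a$. The distance bound then implies the length bound, and there are still at most $2^{d^2}$ supports. Apply the factorization forest theorem to the support morphism.

We prove by induction on $j$ that a word with a tree of height at most $j$ can be rescaled, for every $t>0$, with distance $O(t|w|/N+(1+t)N^{3j})$. The constant depends only on $d$ and $j$. For a letter, take $w'=w$.

Assume the claim for $j-1$. Let $g$ be a concatenation of at most $3N$ words of height at most $j-1$. Rescaling each of them by $\tau>0$ gives a word $g^{(\tau)}$ with
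$$\operatorname{dist}(A_{g^{(\tau)}},\tau A_g)=O\big(\tau|g|/N+(1+\tau)N^{3j-2}\big).\tag{8}$$
This settles the case of a root with at most $3N$ children. Otherwise all children have the same support $e$, and $e^2=e$.

*a) Separators.* Divide the children into consecutive windows of $N$ children, the last possibly incomplete. Select a shortest child from each complete odd-numbered window. This gives
$$w=g_0z_1g_1\cdots z_bg_b,\qquad b\ge2,\qquad\sum_i|z_i|\le|w|/N.$$
Each $g_i$ consists of at most $3N$ children. Each of the *inner groups* $g_1,\dots,g_{b-1}$ contains a complete window, so it has support $e$ and length at least $N$.

Let $Z$ have entry $\{0\}$ on $e$ and $\emptyset$ elsewhere. Then $Z^2=Z$, and $\operatorname{dist}(A_u,Z)\le|u|$ for every word $u$ of support $e$. With $U_i=ZA_{g_i}Z$,
$$\operatorname{dist}(A_w,\ A_{g_0}U_1\cdots U_{b-1}A_{g_b})\le|w|/N.\tag{9}$$

*b) Flat matrices.* Call $U$ *flat* if it has support $e$ and $ZUZ=U$. The $U_i$ are flat, and so are products and positive multiples of flat matrices.

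The relation $e$ is transitive. Write $s\equiv s'$ if both $(s,s')$ and $(s',s)$ belong to $e$. Such states have the same rows and columns in $e$. For flat $U,U'$ and $s\equiv s'$, it follows that
$$U(s,s')=U(s,s)=U(s',s'),\qquad(UU')(s,s')=U(s,s)+U'(s,s).\tag{10}$$
The second identity holds because every intermediate state is equivalent to $s$.

After a step $(s,s')$ with $s\not\equiv s'$, a path in $e$ cannot return to $s$. Hence every path has at most $d$ such steps.

*c) Segments.* Partition the inner groups, from left to right, into consecutive *segments*. A group longer than $|w|/N$ forms a *long* segment by itself. The other groups are collected greedily into *short* segments of total length at most $|w|/N$. Two consecutive segments have total length greater than $|w|/N$, so there are at most $2N$ segments.

Let $\Theta$ consist of $4N$ equally spaced unit vectors, including $(1,0)$. Associate with $g_i$ the vector
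$$f_i=\Big(\max_{p\in U_i(s,s)}\langle p,\theta\rangle\Big)_{(s,s)\in e,\ \theta\in\Theta}.$$
Its dimension is at most $D=4N(d+1)$, and one of its coordinates is $|g_i|$.

For a short segment $\mathcal I$, Carathéodory's theorem gives
$$t\sum_{i\in\mathcal I}f_i=\sum_{i\in\mathcal I'}a_if_i,\qquad\mathcal I'\subseteq\mathcal I,\quad|\mathcal I'|\le D,\quad a_i>0.\tag{11}$$
In particular, $\sum_{\mathcal I'}a_i|g_i|=t\sum_{\mathcal I}|g_i|$.

Split each $a_i$ into $\lceil a_i\rceil$ numbers $\tau\in(0,1]$, all but at most one equal to 1. The *new factors* of this segment are the corresponding matrices $\tau U_i$, in any order. A long segment has the single new factor $tU_i$.

Let $\Pi'$ be the product of all new factors, segment by segment, and let $\Pi=(tU_1)\cdots(tU_{b-1})$.

*d) Comparison of $\Pi$ and $\Pi'$.* Put $\delta=t|w|/N$. An entry of either product is a union of Minkowski sums, indexed by the paths in $e$ that make one step per segment. Fix such a path.

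Long segments contribute the same summands to both products. A short segment whose step joins inequivalent states contributes, to each product, a nonempty subset of the disc of radius $\delta$. These segments cause a total error of at most $2d\delta$.

By (10), the remaining short segments contribute a sum $K$ of sets $tU_i(s,s)$ to $\Pi$, and a sum $K'$ of sets $\tau U_i(s,s)$ to $\Pi'$. Here $s$ is the state at the start of the relevant segment. Every summand lies in the disc of radius $\delta$, and $K$ and $K'$ lie in the disc of radius $t|w|$.

By (11), the support functions of $K$ and $K'$ agree on $\Theta$. Every unit vector is within $1/N$ of $\Theta$, so the two convex hulls are within $2\delta$ of each other. By the Shapley–Folkman lemma, each of $K$ and $K'$ is within $4\delta$ of its convex hull. Taking the union over paths gives
$$\operatorname{dist}(\Pi,\Pi')\le(2d+10)\,t|w|/N.\tag{12}$$

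*e) The new word.* Represent each new factor $\tau U_i$ by the word $g_i$ if $\tau=1$, and by $g_i^{(\tau)}$ otherwise. Call these words $v_1,\dots,v_q$. Since inner groups have length at least $N$, (11) gives $q\le t|w|/N+O(N^2)$.

Let $z$ be a shortest nonempty word of support $e$. Its nonempty prefixes have distinct supports, so $|z|\le2^{d^2}$. Define
$$w'=g_0^{(t)}\,z\,v_1\,z\,v_2\cdots v_q\,z\,g_b^{(t)}.$$

Replacing each $A_z$ by $Z$ costs at most $(q+1)2^{d^2}$. The estimate (8) is used $O(N^2)$ times, always with $\tau\le\max\{1,t\}$. The quantities $\tau|g|$ in these uses sum to at most $t|w|$. Therefore
$$\operatorname{dist}\big(A_{w'},\ (tA_{g_0})\,\Pi'\,(tA_{g_b})\big)=O\big(t|w|/N+(1+t)N^{3j}\big).$$
Combining this with (12), and with (9) multiplied by $t$, completes the induction. ∎

**Proof of Lemma 3:** Use the alphabet $\mathcal X^k$. Let $A_x(s,s')$ consist of the points $(c_i,r_i)/(3kB)$, taken over the nonempty standard cells $i=(s,s',j)$ of $x$. These points lie in the unit disc.

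Let $K_w$ be the union of the entries $A_w(s,s')$ with $\pi(s)>0$. Then $\Lambda_w=3BK_w/|w|$, where $|w|$ counts blocks.

Apply Lemma 4 with $t=\ell'/\ell$ and $N=\lfloor k^{1/(3h+1)}\rfloor$. Since $1+t\le2\ell'/k$ and $1/(3h+1)\ge2\gamma$, both the distance and the error in length are $O(\ell'k^{-2\gamma})$.

Every row of every $A_x$ has a nonempty entry. Appending or deleting a final letter therefore changes $K_{w'}$ by at most 1 in Hausdorff distance. Adjust the length to exactly $\ell'$ in this way, and multiply by $3B/\ell'$. ∎
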